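# A JOINT CONVERSE TO WRIGHT'S LIMIT THEOREM FOR MONOTONE REGRESSION WITH I.I.D. ERRORS

Claude

*Autonomous unpublished manuscript*

Wright derived the limiting distribution of the monotone regression estimator at a point from two hypotheses: the regression function behaves like a power there, and the sums of the errors are asymptotically normal. We drop both. The design is regular, the errors are i.i.d. with mean zero and a moment of order greater than one, and the regression function is continuous at the point and not constant around it. With norming constants that vary regularly with negative index, Wright's limit occurs if and only if the errors are attracted to the normal law and the two one-sided increments of the regression function are equivalent and regularly varying with his exponent. If the two tails of the errors are balanced, a nondegenerate limit with such norming exists if and only if the errors are attracted to a stable law and the regression function satisfies a regular variation condition. For balanced errors satisfying a stochastic compactness condition, we find all limit laws under arbitrary norming. One of them is the uniform law. It arises for slowly varying regression functions whether or not the errors are attracted to any law.

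*AMS subject classifications.* Primary 62E20; secondary 62G08, 60F05.

*Key words and phrases.* Isotone regression, domains of attraction, regular variation, Lévy process.

**1. Introduction.** Brunk (1970) showed that the max-min estimator of a nondecreasing regression function θ, based on r observations, has a limiting distribution at the rate $r^{-1/3}$ at a point $x_0$ where θ has positive slope. Wright (1981) replaced positive slope by $|\theta(x)-\theta(x_0)|\sim A|x-x_0|^\alpha$; see also Leurgans (1982). The rate is then $r^{-\alpha/(2\alpha+1)}$. The limit, which we call Wright's law with exponent α, is the slope at zero of the greatest convex minorant of $W(s)+|s|^{\alpha+1}$, where W is a two-sided Wiener process.

Later work has widened the sufficient conditions. Anevski and Hössjer (2006) allow dependent errors. Cator (2011) gives the rate for a general monotone function, together with conditions for a limit, and Han and Kato (2022) bound the error of the approximation. Closest to this paper is Mallick, Sarkar and Kuchibhotla (2023). For errors with finite variance they show that convergence of the rescaled regression function, with a growth condition, gives a limit with a convex drift. This covers regularly varying θ. In their Remark 2.5 they ask for all possible limit laws, which are known for sample quantiles (cf. Smirnov (1949)).

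We study this question for a fixed regression function and a fixed error distribution, neither of which is assumed to be regular. The law of the estimator blends the two, so an oscillation of θ might conceivably be offset by an oscillation in the tails of the errors. Under a compactness condition and a tail balance condition, we show that such compensation produces no new limit laws. At polynomial rates a moment of order greater than one replaces compactness, and convergence forces θ and the errors to be regular separately. At slower rates the errors need not be regular: a slowly varying θ gives a uniform limit even for errors outside every domain of attraction.

**2. The limiting distributions of the estimator.** Let θ be nondecreasing on an interval with $x_0$ in its interior. We assume throughout that θ is continuous at $x_0$ and is not constant on any neighborhood of $x_0$. The observations are $Y_{rk}=\theta(x_{rk})+\varepsilon_k$, where $x_{r1}\le\cdots\le x_{rr}$ and the $\varepsilon_k$ are independent copies of a nondegenerate variable ε with mean zero. Put $S_j=\varepsilon_1+\cdots+\varepsilon_j$. With $\mathrm{Av}_r(B)$ the mean of the observations taken in B, the estimator is

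$$\hat\theta_r=\max_{x_{ri}\le x_0}\ \min_{x_{rj}\ge x_0}\mathrm{Av}_r([x_{ri},x_{rj}]).\tag{1}$$

We also assume that the design is regular in the following sense. There is a distribution function F, continuous and strictly increasing near $x_0$, such that whenever $h\to0$ and $rh\to\infty$, each of the two intervals with endpoint $x_0$ and F-measure h contains $rh(1+o(1))$ observation points. For an i.i.d. design independent of the errors this holds in probability. That is enough, because the design enters only in Lemma 2, where one may condition on it and pass to subsequences along which the counts converge almost surely.

For a small $h_0$ and $|h|\le h_0$, let $g(h)=\theta(F^{-1}(F(x_0)+h))-\theta(x_0)$. For $h,t>0$ set
$$\Delta(h)=g(h)-g(-h),\qquad m_\pm(t)=\sup\{h\le h_0:|g(\pm h)|\le t\},\qquad m=\min(m_+,m_-),$$
with $\Delta=\infty$ beyond $h_0$. The regularity condition for θ is

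$$m\text{ varies regularly at }0\text{ with index }\nu\ge0,\qquad m_\pm(t)/m(t)\to\mu_\pm\in[1,\infty]\ \text{ as }t\downarrow0.\tag{2}$$

Wright's hypotheses give $\nu=1/\alpha$ and $\mu_\pm=1$. For $s>0$ define $\psi_{\nu,\mu}(\pm s)=\pm(s/\mu_\pm)^{1/\nu}$. When $\nu=0$ the power is read as 0 for $s<\mu_\pm$ and as ∞ for $s>\mu_\pm$.

We measure the errors by $V(y)=E\min(\varepsilon^2/y,|\varepsilon|)$, the function behind the norming of Klass (1976). Two conditions will appear:

$$\limsup_{y\to\infty}\ yE(|\varepsilon|;|\varepsilon|>y)\big/E(\varepsilon^2;|\varepsilon|\le y)<\infty,\tag{3}$$

$$P(\varepsilon>y)-\pi P(|\varepsilon|>y)=o(V(y)/y)\quad\text{as }y\to\infty,\text{ for some }\pi\in(0,1).\tag{4}$$

Condition (3) is a first moment version of Feller's (1967) condition for stochastic compactness. It holds in the domain of attraction of every stable law of index $p\in(1,2]$. It also holds for many laws attracted to nothing, for instance when $P(|\varepsilon|=2^k)$ is proportional to $2^{-3k/2}$, $k\ge1$. Condition (4) holds for all symmetric errors and for all errors attracted to the normal law.

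Let $y_r$ be the supremum of those y for which $\Delta(y/(rV(y)))\le V(y)$. Put

$$c_r=V(y_r),\qquad h_r=y_r/(rc_r),\qquad\text{so that}\quad\Delta(h_r-)\le c_r\le\Delta(h_r+).\tag{5}$$

The letter Z denotes a two-sided Lévy process with $Z(0)=0$ and mean zero, not identically zero. If it has Gaussian variance $\sigma^2$ and Lévy measure Π, let $V_Z(y)=\sigma^2/y+\int\min(z^2/y,|z|)\,\Pi(dz)$. Let $\mathcal M$ be the class of nondecreasing $\psi:\mathbb R\to[-\infty,\infty]$ that are finite near zero, are not identically zero, and satisfy $\psi(0-)\le0\le\psi(0+)$. Equality and convergence in $\mathcal M$ refer to continuity points. Write $\Psi(s)=\int_0^s\psi$, and let $D(Z,\psi)$ be the slope at zero of the greatest convex minorant of $Z+\Psi$.

THEOREM 1. (i) *If* (3) *holds and* Δ *varies slowly at zero, then $(\hat\theta_r-\theta(x_0)-g(-h_r))/c_r$ converges in distribution to the uniform law on* (0, 1). *The sequence $c_r$ varies slowly.*

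(ii) *Suppose that* ε *is attracted to a stable law of index $p\in(1,2]$ and that* (2) *holds. Choose $a_r\to0$ with $V(ra_rm(a_r))\sim a_r$. Then $a_r$ varies regularly with index $-(\nu+p/(p-1))^{-1}$, and $(\hat\theta_r-\theta(x_0))/a_r$ converges in distribution to $D(Z,\psi_{\nu,\mu})$. Here Z is the corresponding stable process with $V_Z(1)=1$.*

THEOREM 2. *Suppose that* (3) *and* (4) *hold and that, for some $a_r>0$ and $b_r$, $(\hat\theta_r-b_r)/a_r$ converges in distribution to a nondegenerate* ξ. *Then, up to location and scale,* ξ *has one of the laws of Theorem* 1. *If* ξ *is bounded, then* Δ *varies slowly. If* ξ *is unbounded, and either $a_r$ varies regularly or* ξ *has moments of all orders, then both hypotheses of Theorem* 1(ii) *hold.*

Say that $\hat\theta_r$ has a limit *at a polynomial rate* if $(\hat\theta_r-b_r)/a_r$ has a nondegenerate limit for some $b_r$ and some $a_r$ varying regularly with negative index.

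THEOREM 3. *Suppose that $E|\varepsilon|^{1+\delta}<\infty$ for some $\delta>0$.*

(i) *Under* (4), *$\hat\theta_r$ has a limit at a polynomial rate if and only if* ε *is attracted to a stable law of index $p\in(1,2]$ and* (2) *holds.*

(ii) *Without assuming* (3) *or* (4), *$\hat\theta_r$ has Wright's law with exponent* α *as a limit at a polynomial rate if and only if* ε *is attracted to the normal law, $g(h)\sim-g(-h)$ as $h\downarrow0$, and g(h) varies regularly with index* α.

We begin with some elementary facts. The function V is continuous and tends to zero, and $V'(y)=-y^{-2}E(\varepsilon^2;|\varepsilon|\le y)$ almost everywhere. Hence $yV(y)$ is nondecreasing and V is eventually strictly decreasing. Under (3) there is an $\eta>0$ such that, for all large y,

$$V(\lambda y)\le\lambda^{-\eta}V(y)\quad\text{for all }\lambda\ge1.\tag{6}$$

The assumptions on θ give $y_r\to\infty$, $c_r\to0$ and $h_r\to0$. By (5), for large r the sequence $y_r$ is nondecreasing while $c_r$ and $h_r$ are nonincreasing. Since $y_r=rh_rc_r$,

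$$y_r/y_{r'},\ \ c_{r'}/c_r,\ \ h_{r'}/h_r\ \in[r/r',1]\qquad(r\le r').\tag{7}$$

Truncation at y and Kolmogorov's inequality give $P(\max_{j\le N}|S_j|>y)\le4NV(y)/y$. Summing over dyadic blocks,

$$P\{|S_j|>\delta j\text{ for some }j\ge N\}\le8\delta^{-1}\textstyle\sum_{i\ge0}V(2^i\delta N).\tag{8}$$

The same bound holds for Z, with $V_Z$ in place of V. Finally, put $Z_\lambda(s)=Z(\lambda s)/\lambda$. A change of scale shows that

$$D(Z_{\lambda h}/c,\ \psi(h\,\cdot)/c)=D(Z_\lambda,\psi)/c.\tag{9}$$

Replacing $(Z,\psi)$ by $(-Z,-\psi(-\,\cdot))$ turns the law of D into that of $-D$. We call this reflection.

For t in $J_\psi=(\psi(-\infty),\psi(\infty))$, let $R(t)$ and $L(t)$ be the suprema of $ts-\Psi(s)-Z(s)$ over $s\ge0$ and over $s\le0$, respectively. They are independent. Comparing them is the switching device of Groeneboom (1985).

LEMMA 1. *Almost surely $L-R$ is finite, continuous and nonincreasing on $J_\psi$, with limits $+\infty$ and $-\infty$ at the two ends. If Z has unbounded variation, then $D=D(Z,\psi)$ is its only zero, and for $t\in J_\psi$ we have $P(D=t)=0$ and $0<P(D>t)<1$.*

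PROOF. Since $Z(s)/s\to0$ as $|s|\to\infty$, R and L are finite. They are monotone and convex in t. As $t\uparrow\psi(\infty)$ we have $R(t)\to\infty$. This is clear if $\psi(\infty)=\infty$, and otherwise the limit is at least $\sup_{s\ge0}(-Z(s))=\infty$. The same argument applies to L at the other end.

If Z has unbounded variation, then $Z(s)/s$ is unbounded in both directions as $s\downarrow0$, and $Z(s)$ has a continuous distribution with support $\mathbb R$ (Sato (1999, Theorems 47.1, 27.4 and 24.10)). Thus L and R are positive. At a zero t of $L-R$, the line $ts-R(t)$ therefore supports $Z+\Psi$ at points strictly on each side of the origin, and so $t=D$.

For some j, $R(t)$ equals the supremum over $s\ge1/j$, which is $-Z(1/j)$ plus an independent variable. So $R(t)$ has no atoms and $P(D=t)=0$. The last claim holds because $L(t)$ and $R(t)$ are independent and unbounded. □

LEMMA 2. *Let r run through a subsequence. Let $c,h\to0$ and $y=rhc$ depend on r in such a way that $V(y)\sim c$, that $V(\lambda y)\le2\lambda^{-\eta}V(y)$ for all $\lambda\ge1$, and that $g(h\,\cdot)/c\to\psi\in\mathcal M$. Then along a further subsequence $S_{[rhs]}/y$ converges to a process Z with $V_Z(x)=\lim V(xy)/V(y)$, and for $t\in J_\psi$ every limit point of $P\{\hat\theta_r>\theta(x_0)+ct\}$ lies between $P\{L(t)>R(t)\}$ and $P\{L(t)\ge R(t)\}$.*

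PROOF. Put $n=rh$. The measures
$$\Lambda_y(dz)=(y/V(y))\min(z^2,|z|)\,P(\varepsilon/y\in dz)$$
have mass one. They are tight, because $\Lambda_y\{|z|>\lambda\}\le V(\lambda y)/V(y)$ for $\lambda\ge1$. Pass to a weak limit Λ. Then
$$n(Ee^{i\omega\varepsilon/y}-1)\to\int\frac{e^{i\omega z}-1-i\omega z}{\min(z^2,|z|)}\,\Lambda(dz).$$
The limit is the exponent of a mean zero process Z with the stated $V_Z$. The walks converge to Z in the Skorokhod topology (Kallenberg (2002, Theorem 16.14)).

Let $X_r(x)$ be the right continuous step function that vanishes at $x_0$ and has a jump $(Y_{rk}-\theta(x_0)-ct)/y$ at each $x_{rk}$. Let $x^-\le x_0\le x^+$ be the nearest observation points. Let $L_r$ and $R_r$ be the maxima of $-X_r$ over $x<x^-$ and over $x\ge x^+$. They are independent, and by (1), $\hat\theta_r>\theta(x_0)+ct$ exactly when $L_r>R_r$. It suffices to show that $R_r\to R(t)$ in distribution, since the argument for $L_r$ is the same.

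At $x=F^{-1}(F(x_0)+hs)$, $s\ge0$, we may write $-X_r(x)=d_r(s)-S_{j_r(s)}/y$ after renumbering the errors. Here $j_r(s)$ counts the observation points in $(x_0,x]$, and $j_r(s)/n\to s$ locally uniformly. The term $nd_r(s)$ is the sum of $t-(\theta(x_{rk})-\theta(x_0))/c$ over these points.

Let $u=\sup\{s:\psi(s)<\infty\}$ and let $s_r\to s$. If $s\ne u$, monotonicity and Riemann sums give $d_r(s_r)\to ts-\Psi(s)$, which is $-\infty$ for $s>u$. If $s=u$, then $\limsup d_r(s_r)\le tu-\Psi(u)$, because no summand exceeds t. In a Skorokhod representation, every limit point of $S_{j_r(s_r)}/y$ is $Z(s)$ or $Z(s-)$. Moreover Z is almost surely continuous at 0, at u and at a given K. Hence the maximum over $s\le K$ converges to the corresponding supremum for Z.

Choose $s_1$ and $\delta>0$ with $\psi(s_1-)>t+2\delta$. If K is large, then $d_r\le-\delta j_r/n$ at all x beyond the point $s=K$, for large r. By (8), the probability that $-X_r$ is positive at some such x is $O(K^{-\eta})$. Letting $K\to\infty$ completes the proof. □

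Under (3), every limit Z satisfies (6) for all $y>0$. So $V_Z$ decreases strictly from ∞ to 0, and Z has unbounded variation. Lemmas 1 and 2 then give $(\hat\theta_r-\theta(x_0))/c\to D(Z,\psi)$ in distribution.

Put $\psi_r=g(h_r\,\cdot)/c_r$ and $\Delta_\psi(s)=\psi(s)-\psi(-s)$. By (5) and Helly's theorem, every subsequence of $\psi_r$ has a limit point $\psi\in\mathcal M$, and

$$\Delta_\psi(1-)\le1\le\Delta_\psi(1+).\tag{10}$$

PROOF OF THEOREM 1. (i) By slow variation and (5), $\Delta(sh_r)/c_r\to1$ for each $s>0$. With (7), this shows that $c_r$ varies slowly. It also shows that each limit point of $\psi_r$ is constant on either half line, with a jump of one at zero. Its value on the left is the limit of $g(-h_r)/c_r$. So we need only show that $D(Z,1_{(0,\infty)})$ is uniform for every Z of unbounded variation.

We shift the drift and use stationarity, as is familiar for parabolic drift (Groeneboom (1989)). Fix $t\in(0,1)$ and put
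$$N(x)=\inf_s\{Z(s)+(s-x)_+-ts\}.$$
Then $|N(x)-N(0)|\le|x|$, and $N(x)-Z(x)+tx$ has the law of $N(0)$. An integrable difference of two identically distributed variables has mean zero, as one sees by truncating both. Hence $E(N(x)-N(0))=-tx$.

On $\{R(t)>L(t)\}$ the infimum $N(0)$ is approached at positive points bounded away from zero, so $N(x)-N(0)=-x$ for small $x>0$. On $\{R(t)<L(t)\}$ the difference is zero for small $x>0$. Dividing by x and using bounded convergence gives $P(D<t)=t$.

(ii) The function V varies regularly with index $1-p$. So $V^{-1}(a)/(am(a))$ varies regularly in $1/a$ with index $\nu+p/(p-1)$. Asymptotic inversion gives the existence and the index of $a_r$ (Bingham, Goldie and Teugels (1987, Theorem 1.5.12)). Apply Lemma 2 with $c=a_r$ and $h=m(a_r)$. By (2), the inverse functions $m_\pm(ct)/h$ tend to $\mu_\pm t^\nu$, and so $g(h\,\cdot)/c\to\psi_{\nu,\mu}$. The only possible limit of the walks is the stated stable process. □

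For the converse we need the tails of D when the noise is small. Let $M(t)=\sup_s\{ts-\Psi(s)\}$ be the convex conjugate of Ψ, so that $M(t)=\int_0^\infty(t-\psi)_+\,ds$ for $t>0$. Let $\Pi_+(y)=\Pi(y,\infty)$. Part (a) below is an instance of the principle of one large jump (cf. Hult and Lindskog (2005)).

LEMMA 3. *Let $\psi\in\mathcal M$ satisfy $\psi(0\pm)=0$ and $\psi(\infty)=\infty$, and let $t>0$.*

(a) *If Z has unbounded variation, $\psi_k\to\psi$ in $\mathcal M$ and $\tau_k\downarrow0$, then*
$$\tau_k^{-1}P\{D(Z(\tau_k\,\cdot),\psi_k)>t\}\to\int_0^\infty\Pi_+(M(t)+ts+\Psi(-s))\,ds.$$

(b) *Put $I(t)=\frac12\int_0^\infty(t-\psi)_+^2\,ds=\int_0^tM$. Then $P\{D(W_\lambda,\psi)>t\}\le2e^{-\lambda I(t)}$, and the logarithm of this probability is asymptotic to $-\lambda I(t)$ as $\lambda\to\infty$.*

PROOF. (a) Write $\tau=\tau_k$ and note that $M_k(t)\to M(t)>0$. For some $\delta_1>0$ we have $ts-\Psi_k(s)\le-\delta_1|s|$ when $|s|$ and k are large. By (8), restricting both suprema to $[-K,K]$ changes the probability by at most $\tau e(K)$, where $e(K)=16\delta_1^{-1}\sum_iV_Z(2^i\delta_1K)$. This tends to zero as $K\to\infty$ when $V_Z$ satisfies (6), which is the only case used below. For general Z, split off the compensated jumps larger than K. The dyadic argument for the square integrable part, and the maximal ergodic inequality for the rest, give the bound $C\tau V_Z(K)$.

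Fix a small δ and remove from the noise on $[-K,K]$ the jumps larger than δ in absolute value. The remainder has logarithmic moment generating function at most $C\tau(|w|+w^2e^{|w|\delta})$ at w. Doob's inequality with $e^{|w|\delta}=\tau^{-1/2}$ shows that it stays within $3\delta$ of zero, except with probability $O(\tau^{3/2})$. Two or more jumps are removed with probability $O(\tau^2)$. If none is removed, then $L\le3\delta<R$.

There remains a single jump, whose place and size z have intensity $(1+o(1))\tau\,ds\,\Pi(dz)$. Suppose it occurs at $s>0$. Then $L\le3\delta$, and $R<L$ requires both $z>M(t)/2$ and $s\le12\delta/t$, since $\psi_k\le t/2$ near zero. This contributes $O(\delta\tau)$. If it occurs at $-s<0$, then R is within $3\delta$ of $M_k(t)$, and L is within $3\delta$ of $(z-ts-\Psi_k(-s))_+$. Up to $o(\tau)$, this contributes an amount between the two values of
$$\tau\int_0^K\Pi_+(M_k(t)\pm6\delta+ts+\Psi_k(-s))\,ds.$$
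Now let $k\to\infty$, $\delta\to0$ and $K\to\infty$, in that order.

(b) On $\{D>t\}$ the process $X(s)=W_\lambda(s)+\Psi(s)-ts$ exceeds $-L(t)$ for all $s\ge0$. On $(0,\infty)$ the function $f=(t-\psi)_+$ is nonincreasing, is at most t, and has bounded support. Integration by parts therefore gives $\int_0^\infty f\,dX\ge-tL(t)$ on this event. Since $\Psi\ge0$, $L(t)$ is dominated by an exponential variable of rate $2\lambda t$. Hence
$$P(D>t)\le Ee^{\lambda\int f\,dX}\,Ee^{\lambda tL(t)}\le2e^{-\lambda I(t)}.$$

For the lower bound, take $t'>t$ and a small $\delta>0$, and let $f=(t'-\psi)_+1_{(-\delta,\infty)}$. Let Q be the law obtained by adding $\int_0^sf$ to $W_\lambda$. Under Q the drift has slope at least $t'$ on $(-\delta,\infty)$. So $R(t)\to0$ and $L(t)\ge(t'-t)\delta-o(1)$ in probability, and $Q(D>t)\to1$. By the Cameron–Martin formula, $\lambda^{-1}\log(dQ/dP)\to\frac12\int f^2$ in Q-probability. Thus $\liminf\lambda^{-1}\log P(D>t)\ge-\frac12\int f^2$. Let $\delta\downarrow0$ and $t'\downarrow t$. □

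PROOF OF THEOREM 2. We write $\asymp$ when a ratio is bounded away from zero and infinity.

*Step 1. The set of limit points.* Identify Z with the measure Λ in Lemma 2, and let Ω be the compact set of limit points $(Z,\psi)$ of $(\Lambda_{y_r},\psi_r)$. Consider a subsequence tending to $(Z,\psi)$. By convergence of types, $a_r/c_r$ and $(b_r-\theta(x_0))/c_r$ tend along it to the unique $a>0$ and b for which $D(Z,\psi)$ has the law of $a\xi+b$. A diagonal argument shows that a and b are continuous on Ω. So $a\asymp1$ and b is bounded. By Lemma 1, the support of $a\xi+b$ has endpoints $\psi(\pm\infty)$.

Now replace r by $[\lambda r]$ in the subsequence. By (7), Ω contains the pair $(Z_{\lambda h}/c,\ \psi(h\,\cdot)/c)$, where $c=c(\lambda)$ and $h=h(\lambda)$ are the limits of $c_{[\lambda r]}/c_r$ and $h_{[\lambda r]}/h_r$. These limits exist because, by monotonicity, there is only one solution of

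$$V_Z(\lambda hc)=c,\qquad\Delta_\psi(h-)\le c\le\Delta_\psi(h+).\tag{11}$$

We call this pair the transform of $(Z,\psi)$ at λ. By (9),

$$D(Z_\lambda,\psi)\overset{d}{=}A(\lambda)\xi+B(\lambda),\qquad A(\lambda)\asymp c(\lambda),\qquad B(\lambda)=O(c(\lambda)),\tag{12}$$

where $A(\lambda)=\lim a_{[\lambda r]}/c_r$. If $r'/r\to1$, then (7) shows that the indices r and $r'$ lead to the same limit points, so $a_{r'}/a_r\to1$. Consequently $\log A(e^\ell)$ is uniformly continuous in ℓ.

*Step 2. Bounded limits.* Suppose that the support of ξ has finite diameter $d_0$. Then $\Delta_\psi(\infty)=ad_0$ is continuous and positive on Ω. Its value at the transform is $\Delta_\psi(\infty)/c(\lambda)$. Hence $c(\lambda)\asymp1$, and by (11), $h(\lambda)\to0$ as $\lambda\to\infty$.

Take a limit point of the transforms as $\lambda\to\infty$, with $c(\lambda)\to c^*$. Its second component is a step function with jump $\Delta_\psi(0+)/c^*$. By continuity this jump equals $\Delta_\psi(\infty)/c^*$. So $\Delta_\psi$ is constant on $(0,\infty)$, and by (10) it equals one. As this holds throughout Ω, $\Delta(sh_r)/c_r\to1$ for every $s>0$. Since $h_{r+1}/h_r\to1$ and Δ is monotone, Δ varies slowly. Theorem 1(i) shows that ξ is uniform.

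*Step 3. A functional equation.* From now on ξ is unbounded. By reflection we may take it to be unbounded above, so that $\psi(\infty)=\infty$ throughout Ω.

If $\Delta_\psi(0+)>0$, the transforms have a bounded step function as a limit point, which is impossible. Thus $\psi(0\pm)=0$. By (11), $c(\lambda)$ takes every positive value and tends to zero as $\lambda\to\infty$. If ξ is bounded below, then $\psi(-\infty)/c(\lambda)$ is bounded, and so ψ vanishes on the left.

For fixed $t>0$, $M(t)$ is positive and continuous on Ω. The same is true of $M(-t)$ if ξ is unbounded below. The transform replaces $M(t)$ by $M(ct)/(hc)$. Compactness therefore gives, uniformly in $t>0$,

$$M(2t)\asymp M(t),\qquad\text{and either }M(-t)\asymp M(t)\text{ or }M(-t)\equiv\infty.\tag{13}$$

It also gives $M(c)\asymp hc$, so that $V_Z(\lambda M(c(\lambda)))\asymp c(\lambda)$. By convexity and (13), there is a d with $1\le tM'(t)/M(t)\le d$ wherever M is finite.

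Fix $(Z,\psi)\in\Omega$. Let $\mathcal L$ be the set of pointwise limits $M^*$ of $M(t_k\,\cdot)/M(t_k)$ along sequences $t_k\to\infty$. This set is nonempty and closed. Its members satisfy (13), and it contains $M^*(t\,\cdot)/M^*(t)$ for every $t>0$ whenever it contains $M^*$. For $M^*\in\mathcal L$ with conjugate $\Psi^*$, define

$$T(\lambda,t)=\lambda\int_0^\infty\Pi_+\bigl(\lambda\{M^*(t)+ts+\Psi^*(-s)\}\bigr)\,ds,\qquad\lambda,t>0.\tag{14}$$

This function is continuous, and it is nonincreasing in t.

Put $\lambda_k=1/M(t_k)$ and $x_k=t_k/A(\lambda_k)$. For $c=c(\lambda_k)$ we have $c\asymp V_Z(M(c)/M(t_k))$. This forces $c<t_k$ for large k. Since $V_Z(y)\le1/y$ for $y\le1$, it then gives $c\le C(t_k/c)^d$. Hence $t_k\le Cx_k^{d+1}$, and in particular $x_k\to\infty$.

Apply (9) with $t_k$ and $M(t_k)/t_k$ in the roles of c and h. It shows that $D(Z_{\lambda\lambda_k},\psi)/t_k$ is the slope for the noise $Z_\lambda(\cdot/t_k)$ and a drift tending to $\Psi^*$. By Lemma 3(a) and (12),
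$$t_kP\{\xi>tx_kA(\lambda_k)/A(\lambda\lambda_k)+O(1)\}\to T(\lambda,t).$$

This has two consequences. First, if Z has positive jumps, then $T(1,t)>0$ for small t. Since $t_k\le Cx_k^{d+1}$, some moment of $\xi_+$ is infinite. Second, by the Arzelà–Ascoli theorem we may assume that $A(\lambda\lambda_k)/A(\lambda_k)$ tends to a positive continuous function $A^*(\lambda)$. Comparison with the case $\lambda=1$ gives

$$T(\lambda,t)=T(1,t/A^*(\lambda))\qquad\text{for all }\lambda,t>0.\tag{15}$$

When M is finite on the left, we define $T(\lambda,t)$ for $t<0$ by reflection, and the corresponding statements hold there too.

If some Z in Ω is a Wiener process, then $\xi_+$ has all moments, by Lemma 3(b). By (4), each Z in Ω has upper and lower Lévy tails in the ratio $\pi:(1-\pi)$. This is our first use of (4). It follows that either every Z in Ω is a Wiener process or none is. The former is the case if ξ has moments of all orders.

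*Step 4. If no Z in Ω is a Wiener process, then each is stable.* The open sets $\{\Pi_+(y)>y\}$ increase to Ω as $y\downarrow0$, so one of them is all of Ω. Apply this to the transforms of a fixed $(Z,\psi)$, and note that $y\Pi_+(y)\le V_Z(y)$ always. We obtain $y\Pi_+(y)\asymp V_Z(y)$ for all $y>0$.

Fix a member of $\mathcal L$. In this step we omit the stars on M and Ψ. Dropping Ψ from (14) gives $T(\lambda,t)\le V_Z(\lambda M(t))/t$. For $s\le\min(M(t),M(-t))/t$ we have $\Psi(-s)\le ts$, so the expression in braces in (14) is at most $3M(t)$. Thus

$$T(\lambda,t)\asymp V_Z(\lambda M(t))/|t|.\tag{16}$$

We first show that M and $V_Z$ are comparable to powers. The functions $q(x)=\log M(e^x)$ and $v(x)=-\log V_Z(e^x)$ are increasing and bi-Lipschitz, and they vanish at zero. By (15) and (16), $u=\log A^*(\lambda)$ takes every real value. Taking $t=e^{u+x}$ in these two relations gives
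$$\log\lambda+q(u+x)=v^{-1}(v(q(x))-u)+O(1).$$
Subtracting the case $x=0$, we have, uniformly in u and x,

$$q(u+x)-q(u)=v^{-1}(v(q(x))-u)-v^{-1}(-u)+O(1).\tag{17}$$

Average over $0\le u\le N$, and let $N\to\infty$ along a sequence on which $q(N)/N$ and $v^{-1}(-N)/N$ converge. This gives $v(q(x))=kx+O(1)$ for some $k>0$, and so $v^{-1}(x)=q(x/k)+O(1)$. Now (17) says that $q(x+u)-q(x-u/k)$ depends only on u, up to a bounded error. Therefore $q(x+x')-q(x)-q(x')$ is bounded. A continuous function with this property is within a constant of a linear one (Hyers (1941)). Hence there are $\gamma\ge1$ and $p>1$ such that, with $\kappa=1+\gamma(p-1)$,

$$M(t)\asymp|t|^\gamma,\qquad V_Z(y)\asymp y^{1-p},\qquad T(\lambda,t)\asymp\lambda^{1-p}|t|^{-\kappa}\tag{18}$$

on each side where M is finite.

To exclude bounded oscillations we use three properties of (14). Indicate the dependence on M by a subscript. Changes of variable give, for $k,u>0$,

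$$T_{kM}(\lambda,t)=T_M(k\lambda,t),\qquad T_{M(u\,\cdot)}(\lambda,t)=uT_M(\lambda,ut).\tag{19}$$

Next suppose that $M_1\le kM_2$ everywhere and that $M_1(t_0)\ge k'M_2(t_0)$, where $0<k'\le k$. Conjugation gives $\Psi_1(ks)\ge k\Psi_2(s)$. Substituting ks for s in (14), we find

$$T_{M_1}(\lambda,t_0)\le(k/k')\,T_{M_2}(k'\lambda,t_0).\tag{20}$$

Let Γ be the supremum of $tM'(t)/M(t)$ over the nonzero points of differentiability, on both sides. We claim that $\Gamma\le\gamma$. Fix $\zeta\in(0,1)$, put $\Gamma'=\Gamma-\zeta$, and choose $t_0$ at which the ratio exceeds $\Gamma'$. For small $w>0$ we have $M(e^w\,\cdot)\le e^{\Gamma w}M$ everywhere, and $M(e^wt_0)\ge e^{\Gamma'w}M(t_0)$. Put $U(x)=-\log T(1,t_0e^x)$ and $x(\ell)=-\log A^*(e^\ell)$. Then (15), (19) and (20) give, for all ℓ and all small $w>0$,
$$U(x(\ell)+w)-U(x(\ell+\Gamma'w))\ge(1-\zeta)w.$$

The continuous function $x(\ell)$ vanishes at zero and tends to infinity. For $z\ge0$, let $\ell(z)$ be the first $\ell\ge0$ at which it equals z. Both U and $\ell(\cdot)$ are monotone, and so they are differentiable at almost every z. At such a point take $\ell=\ell(z)$ and $w=(\ell(z+\delta)-\ell(z))/\Gamma'$. The last inequality becomes
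$$U(z+w)-U(z+\delta)\ge(1-\zeta)w,$$
which forces $w>\delta$. Dividing by δ and letting $\delta\downarrow0$, we get $U'(z)>1-\zeta$ and
$$\ell'(z)\ge\Gamma'\varphi(U'(z)),\qquad\text{where }\varphi(x)=x/(x-1+\zeta).$$

The function φ is convex and decreasing. The increment of a nondecreasing function is at least the integral of its derivative. Jensen's inequality therefore gives
$$\ell(z)/z\ge\Gamma'\varphi\bigl((U(z)-U(0))/z\bigr).$$
By (18) and (15), $U(z)=\kappa z+O(1)$ and $U(z)=(p-1)\ell(z)+O(1)$. Letting $z\to\infty$ yields $\Gamma'\le\gamma+\zeta/(p-1)$. Since ζ is arbitrary, the claim follows.

Thus $M(t)/|t|^\gamma$ is nonincreasing in $|t|$ on each finite side, and by (18) it has a positive limit at infinity. So $M(t\,\cdot)/M(t)$ tends, as $t\to\infty$, to a member of $\mathcal L$ that is positively homogeneous of degree γ. Use this member in (14). By (19), $T(\lambda,t)=t^{-1}T(\lambda t^\gamma,1)$, and (15) becomes
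$$T(\lambda A^*(\lambda)^\gamma w,1)=A^*(\lambda)T(w,1)\qquad\text{for all }w>0.$$
The multiplier $\lambda A^*(\lambda)^\gamma$ is continuous, and it is not constant because $A^*$ is not. The multipliers that change $T(\cdot,1)$ by a constant factor form a group. This group contains an interval, so it is all of $(0,\infty)$. Hence $T(\lambda,1)$ is a power of λ, and by (18) it is $C\lambda^{1-p}$.

The image of Lebesgue measure under the convex map $s\mapsto M(1)+s+\Psi(-s)$, $s>0$, has a nonincreasing density $f\le1$ on $(1,\infty)$, since $M(1)=1$. Put $\phi(x)=e^{px}\Pi_+(e^x)$, which is bounded, and $K(x)=e^{(1-p)x}f(e^x)$ for $x>0$. We have shown that $\int_0^\infty\phi(\ell+x)K(x)\,dx$ does not depend on ℓ. For $\omega\ne0$,
$$\omega\int_0^\infty K(x)\sin\omega x\,dx=\int_{(0,\infty)}(1-\cos\omega x)\,(-dK(x))>0,$$
because $-dK$ has a nonzero absolutely continuous part. So the Fourier transform of K has no real zero. By Wiener's theorem, convolution with such a kernel is one-to-one on $L^\infty$. Therefore ϕ is constant, and both Lévy tails are multiples of $y^{-p}$. Necessarily $p<2$. Finally, $\sigma^2/y\le V_Z(y)\asymp y^{1-p}$ for small y gives $\sigma=0$. Thus Z is stable.

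*Step 5. Identification of* ψ. We return to the function M of an arbitrary $(Z,\psi)\in\Omega$. We use the following result (Feller (1971, VIII.8, Lemma 3)). Suppose that H is monotone, $x_n\to\infty$, $k_{n+1}/k_n\to1$, and $k_nH(x_nt)$ has a positive finite limit for every $t>0$. Then the limit is a multiple of a power of t, and H varies regularly with the same exponent.

Suppose that $Z=W$. By (12) and Lemma 3(b),
$$-\lambda^{-1}\log P\{\xi>t/A(\lambda)\}\to I(t)\qquad\text{as }\lambda\to\infty.$$
So I is a power, and so is its derivative M. The same holds on the left if M is finite there, with the same exponent by (13). Hence M is homogeneous of some degree $\gamma\ge1$. The index of $-\log P(\xi>x)$ is $\gamma+1$. When ξ is unbounded below, $M(1)/M(-1)$ is the limit of $\log P(\xi>x)/\log P(\xi<-x)$. Thus ξ determines M up to a constant factor.

Suppose that Z is stable of index $p<2$, and define T by (14) from M itself. Then (16) still holds, and $T(\lambda,t)=\lambda^{1-p}T(1,t)$. We note that T determines M among functions satisfying (13) that are finite on the same sides. Indeed, if $T_{M_1}=T_{M_2}$, then $k=\sup M_1/M_2$ is finite by (16). Letting $k'\uparrow k$ in (20) gives $1\le k^{1-p}$. So $M_1\le M_2$, and by symmetry $M_1=M_2$.

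Now $Z_\lambda$ has the law of $Z(\lambda^{1-p}\,\cdot)$, so Lemma 3(a) gives
$$\lambda^{p-1}P\{\xi>t/A(\lambda)\}\to T(1,t)\qquad\text{as }\lambda\to\infty.\tag{21}$$
Hence $T(1,t)$ is a multiple of $|t|^{-\kappa}$ on each finite side, where $-\kappa$ is the index of $P(\xi>x)$. The exponents on the two sides agree by (13) and (16). Put $\gamma=(\kappa-1)/(p-1)$. By (19), $u^{-\gamma}M(u\,\cdot)$ has the same T as M, and therefore equals M. So M is again homogeneous.

In both cases ψ, the inverse of $M'$, is a dilation of some $\psi_{\nu,\mu}$ with $\nu=\gamma-1$. By (9) and the self-similarity of Z and ψ, a dilation changes only the scale of D. So ξ has one of the laws of Theorem 1(ii), up to location and scale.

Suppose, in the stable case, that $a_r$ varies regularly with index $-\rho$. Then $A(\lambda)=A(1)\lambda^{-\rho}$, and (21) gives $p=1+\rho\kappa$. So p is the same throughout Ω. So is Z, by (4) and $V_Z(1)=1$. By (21) and its reflection, ξ determines T up to a constant factor, and therefore determines M up to a constant factor.

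In this case, and always in the Wiener case, (10) fixes the remaining factor, and Ω is a single point. By (7), the ratios of consecutive terms of $y_r$, $c_r$ and $h_r$ tend to one. The convergence of $S_{[rh_r]}/y_r$ along the full sequence therefore shows that ε is attracted to $Z(1)$. Likewise, $m_\pm(c_rt)/h_r$ tends for each $t>0$ to a multiple of $t^\nu$, the multiple being infinite on a side where ψ vanishes. This gives (2). □

PROOF OF THEOREM 3. The conditions on g in (ii) are equivalent, by inversion, to (2) with $\nu=1/\alpha$ and $\mu_\pm=1$. So sufficiency in both parts is Theorem 1(ii). For necessity, let $a_r$ have index $-\rho<0$. We first show that (3) holds.

We may take $\delta\le1$, and then $V(y)=O(y^{-\delta})$. Fix $0<\eta<\eta'<\min(\delta,\rho)$, and call y a peak if it satisfies (6). The function $y^\eta V(y)$ is positive and continuous and tends to zero. So the peaks form an unbounded closed set, and this function has equal values at the two ends of any gap between peaks.

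To each large peak y attach the r with $y_r\le y<y_{r+1}$. By (7), $y_r\sim y$, and Lemma 2 applies to these indices with $c=c_r$ and $h=h_r$. By the first part of Lemma 1, $(\hat\theta_r-\theta(x_0))/c_r$ is tight along them, and each limit law is concentrated on the corresponding open interval $J_\psi$.

No such limit law is degenerate. Indeed, a nondegenerate infinitely divisible law is unbounded in at least one direction. So either $P\{L(t)>R(t)\}>0$ for all $t\in J_\psi$, or $P\{L(t)<R(t)\}>0$ for all $t\in J_\psi$. By convergence of types, $a_r\asymp c_r$ for these indices.

Let $y'<y''$ be the ends of a gap, with indices $r'\le r''$. Potter's bound for regularly varying sequences and (7) give
$$(y''/y')^{-\eta}=V(y'')/V(y')\asymp a_{r''}/a_{r'}\le C(r''/r')^{-\eta'}\le C'(y''/y')^{-\eta'}.$$
So $y''/y'$ is bounded. It follows that, for some $\lambda_0$, $V(\lambda_0y)\le V(y)/2$ for all large y. Then
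$$E(|\varepsilon|;|\varepsilon|>\lambda_0y)\le V(y)\le2\{V(y)-V(\lambda_0y)\}\le2y^{-1}E(\varepsilon^2;|\varepsilon|\le\lambda_0y),$$
which is (3).

Part (i) now follows from Theorem 2. A bounded limit is excluded, since by Theorem 1(i) its norming constants vary slowly.

For (ii), Wright's law is unbounded on both sides and has all moments, by Lemmas 1 and 3(b). The moment statement in Step 3 and its reflection were proved without (4). They show that no Z in Ω has jumps. The Wiener case of Step 5 then shows that ε is attracted to the normal law and that (2) holds. It also shows that ν and $\mu_\pm$ are determined by the type of the limit. Since $\nu=1/\alpha$ and $\mu_\pm=1$ produce Wright's law, these are their values. □

**3. Comments.** Although θ and the errors must be regular separately in Theorem 3, their slowly varying factors can cancel. Take ε symmetric with $P(|\varepsilon|>y)=y^{-2}$ for $y\ge1$, and take $g(h)=h/\log(1/|h|)$. Theorem 1(ii) gives Brunk's limit with $a_r\sim(2/r)^{1/3}$, although the slope is zero and the variance is infinite.

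On the other hand, take $g(h)=h(2+\sin\log|h|)$. Its rescalings tend neither to powers nor to step functions. By the proof of Theorem 2, there is then no nondegenerate limit under any norming, for any errors satisfying (3) and (4). This includes errors whose tails oscillate with a matching period. For $g(h)=\operatorname{sgn}(h)/\log(1/|h|)$, every error law satisfying (3) gives the uniform limit.

Theorem 2 lists the limit laws for arbitrary norming, but for limits with heavy tails it identifies the domains of attraction only when $a_r$ varies regularly. That assumption serves only to prevent p and ν from drifting slowly while the tail index $p+\nu(p-1)$ stays fixed. It is unnecessary if either hypothesis of Theorem 1(ii) is known in advance. We have not shown that it can always be dropped, nor that (4) can be dropped from Theorem 2 or Theorem 3(i).

Finally, we have used equal weights and a common error law, whereas Wright allows both to vary with x. We have not treated regression functions that change with r, as Mallick, Sarkar and Kuchibhotla do. The standing assumptions also exclude points at which θ jumps or is locally constant.
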